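# Average-case lower bounds for policy iteration under the variance criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the policy iteration algorithm of Xia (2016) for minimizing the steady state variance of a Markov decision process (MDP) with random rewards. There are $S$ states and a fixed number $A\ge2$ of actions. The state–action rewards are independent and uniform on an interval. The transition kernel is any ergodic kernel that is dense and rapidly mixing. We prove that, with probability tending to one and from all but a vanishing fraction of the initial policies, the algorithm takes $S^{(A-1)/(2A)+o(1)}$ iterations and stops at a policy that is not globally optimal. Its excess variance is small, namely $S^{-(A+3)/(2A)+o(1)}$. On the same instances, policy iteration for a pseudo variance with a fixed center needs at most three improvements. The exponent $(A-1)/(2A)$ also governs the number of local optima, as an upper bound in probability and a lower bound in expectation.

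**Keywords:** Markov decision process; Variance criterion; Policy iteration; Average-case analysis; Local optimum

## 1. Introduction

The steady state variance measures how much the rewards of a Markov system fluctuate around their long-run mean. Its optimization was first treated by mathematical programming (Filar, Kallenberg, & Lee, 1989; Sobel, 1994). Xia (2016) introduced a policy iteration algorithm based on the *pseudo variance*, the mean square deviation from a given center. Each iteration sets the center to the current mean and makes one policy improvement. The algorithm is presented as sharing the fast convergence of ordinary policy iteration. In the example of that paper, it needs at most three improvements and finds the global optimum from 24 of the 27 initial policies. The paper asks for conditions under which convergence is global.

Xia (2020) extends the algorithm to mean–variance objectives and proves global convergence when all policies have the same mean. Xia and Ma (2023) describe the optimal pseudo variance as a piecewise quadratic function of the center, and search this function globally. Neither work determines how the original algorithm behaves on large typical instances. Exponential or subexponential lower bounds are known for ordinary policy iteration (Christ & Yannakakis, 2023; Fearnley, 2010; Zhong & Ye, 2026), but they use specially designed instances or their perturbations. The hardness results of Mannor and Tsitsiklis (2013) concern the variance of cumulative rewards.

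In this paper, we show that polynomial lower bounds under the variance criterion need no special design. We take any dense, rapidly mixing ergodic kernel and draw the state–action rewards independently and uniformly. With probability tending to one, the algorithm takes $S^{(A-1)/(2A)+o(1)}$ iterations from almost every initial policy, although three improvements suffice if the center is frozen (Theorem 1). It then misses the global optimum, by a small amount whose exponent we determine (Theorem 2). We also bound the number of local optima (Theorem 3). Thus no stronger density or mixing condition can make the algorithm globally convergent, or as fast as ordinary policy iteration, even for most reward functions. We know of no earlier average-case analysis of this algorithm.

The main tool is a symmetry of the pseudo variance. Its optimal policy depends only on the distances of the rewards from the center, so the signs of the deviations remain independent after optimization. We also borrow several ideas. The estimate of near ties adapts the isolation argument of Beier and Vöcking (2006). The quadratic error recursion reflects the Newton interpretation of policy iteration (Puterman & Brumelle, 1979). Local optima are counted in the manner of the Kac–Rice formula. With two actions and action-independent transitions, the problem is a weighted mean-field random-field Ising model. Metastable states of the unweighted model were studied by Rosinberg, Tarjus, and Pérez-Reche (2008).

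Section 2 defines the model, and Section 3 proves the results. Section 4 applies them to fully random MDPs. Section 5 discusses their scope.

## 2. Problem formulation

Consider an MDP with states $1,\dots,S$, with $A$ actions at each state, transition probabilities $p^a(i,j)$ and rewards $r(i,a)$. Let $\Psi$ be the set of deterministic stationary policies. A policy $L$ has transition matrix $P_L$, stationary distribution $\pi^L$, mean reward $\eta^L$ and steady state variance $\eta_\sigma^L$. For an array $c=(c(i,a))$, write $c_L(i)=c(i,L(i))$. With $c_\lambda(i,a)=(r(i,a)-\lambda)^2$, the pseudo variance with center $\lambda$ is

$$\eta^L_{\sigma,\lambda}:=\pi^L(c_\lambda)_L=\eta_\sigma^L+(\eta^L-\lambda)^2. \tag{1}$$

Throughout, $A\ge2$ is fixed, $S\to\infty$, and the following assumptions hold.

**Assumption 1.** The kernel is nonrandom, every policy is ergodic, and there is $\kappa=S^{o(1)}$ such that, for all states and actions,

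$$p^a(i,j)\le \frac{\kappa}{S},\qquad \sum_j\min\{p^a(i,j),p^b(k,j)\}\ge\frac1\kappa . \tag{2}$$

**Assumption 2.** The rewards $r(i,a)$ are independent and uniform on $[-1,1]$.

Other intervals are obtained by an affine change of rewards. Centers always lie in $[-1,1]$.

Let $\operatorname{sp}$ denote the largest entry minus the smallest. For a vector $g$, put $(Pg)(i,a)=\sum_jp^a(i,j)g(j)$. Given costs $c$, define maps on arrays by

$$\Phi_L\delta=P(c+\delta)_L,\qquad \Phi\delta=P\min_a(c+\delta)(\cdot,a).$$

By (2), both maps contract $\operatorname{sp}$ by the factor $1-1/\kappa$. Modulo constants they have unique fixed points, denoted by $\delta^L[c]$ and $\delta^*[c]$, and

$$\operatorname{sp}(\delta-\delta^L[c])\le\kappa\operatorname{sp}(\Phi_L\delta-\delta),\qquad \operatorname{sp}(\delta-\delta^*[c])\le\kappa\operatorname{sp}(\Phi\delta-\delta). \tag{3}$$

Here $\delta^L[c]=Pg$, where $g$ is the performance potential of $L$ for the costs $c$.

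**Algorithm 1** (Xia, 2016). Choose $L_0\in\Psi$. Given $L_k$, set $\lambda_k=\eta^{L_k}$ and choose

$$L_{k+1}(i)\in\operatorname*{argmin}_a\big(c_{\lambda_k}+\delta^{L_k}[c_{\lambda_k}]\big)(i,a), \tag{4}$$

keeping the current action when possible. Stop at the first $T$ with $L_{T+1}=L_T$.

We set $L_k=L_T$ for $k>T$. The variance difference formula (Xia, 2016, Eq. (32)) gives

$$\eta_\sigma^{L_{k+1}}<\eta_\sigma^{L_k}-(\lambda_{k+1}-\lambda_k)^2,\qquad k<T. \tag{5}$$

A policy is a *local optimum* if mixing it with any other policy, with a sufficiently small weight, does not reduce the variance. The derivative in such a direction is the $\pi^L$-average of the changes in the expression minimized in (4) (Xia, 2016, Eq. (42)). Almost surely no unused action ties with the current action in (4), because its reward is independent of the rewards used by the policy. Hence the local optima are almost surely exactly the policies at which Algorithm 1 stops. Let $M$ be their number.

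Let $\bar\pi$ be the stationary distribution of $\bar P(i,j)=A^{-1}\sum_ap^a(i,j)$. Define

$$N=\Big(\sum_i\bar\pi(i)^2\Big)^{-1},\quad \alpha=\frac{A-1}{2A},\quad \chi=\frac{A+3}{2A},\quad v=\frac{2}{(A+1)(A+2)}.$$

All stationary probabilities are at most $\kappa/S$, so $S/\kappa\le N\le S$.

An event is *overwhelming* if its complement has probability $O(S^{-n})$ for every $n$. We discard such complements without comment. Adapting the notation of Erdős, Knowles, and Yau (2013), we write $U\prec V$ or $U=O_\prec(V)$ if $\{|U|\le S^\varepsilon V\}$ is overwhelming for every $\varepsilon>0$. If $U$ and $V$ depend on centers or policies, this event requires the inequality for all of them at once. Positive constants $C$ and $c$ do not depend on $S$.

## 3. Analysis and lower bounds

We first study the pseudo variance problem at a given center. We then derive the drift of the center under Algorithm 1, from which the three theorems follow.

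### 3.1. Sensitivity of the pseudo variance problem

Put $\delta_\lambda=\delta^*[c_\lambda]$ and $F(\lambda)=\min_L\eta^L_{\sigma,\lambda}$. The *gap* of an action is

$$G_\lambda(i,a)=(c_\lambda+\delta_\lambda)(i,a)-\min_b(c_\lambda+\delta_\lambda)(i,b).$$

Averaging the optimality equation with respect to $\pi^L$ gives

$$\eta^L_{\sigma,\lambda}-F(\lambda)=\sum_i\pi^L(i)G_\lambda(i,L(i)). \tag{6}$$

Call $L$ *$\lambda$-optimal* if it attains $F(\lambda)$, that is, if all its gaps vanish. Algorithm 1 stops at $L$ exactly when $L$ is $\eta^L$-optimal.

Let $\mu(\lambda)$ be the largest mean of a $\lambda$-optimal policy, and define the *drift* $D(\lambda)=\mu(\lambda)-\lambda$. By (1), $F(\lambda)-\lambda^2$ is concave and piecewise linear. Thus $\mu$ is a nondecreasing right-continuous step function, and

$$F'=-2D\ \text{ almost everywhere},\qquad \min_\lambda F(\lambda)=\min_L\eta_\sigma^L. \tag{7}$$

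**Lemma 1.**

*(a) Changing the costs at $k$ states by at most $u$ changes $\delta^*$ by at most $2\kappa^2ku/S$ in span. This remains true if some actions are deleted.*

*(b) If the gaps of $L$ at $\lambda$ are at most $u$, and at most $k$ are nonzero, then $\operatorname{sp}(\delta^L[c_\lambda]-\delta_\lambda)$ and $\eta^L_{\sigma,\lambda}-F(\lambda)$ are at most $\kappa^2ku/S$.*

*(c) If $L$ and $L'$ differ at $k$ states, then $\|\pi^L-\pi^{L'}\|_1$, $|\eta^L-\eta^{L'}|$ and $\operatorname{sp}(\delta^L[r]-\delta^{L'}[r])$ are at most $8\kappa^3k/S$.*

**Proof.** Changing $k$ entries of $g$ by at most $u$ changes each entry of $Pg$ by at most $\kappa ku/S$. With (3) and (6), this gives (a) and (b). It also gives the last bound in (c), since $\operatorname{sp}\delta^{L'}[r]\le2\kappa$. Finally,

$$\pi^L-\pi^{L'}=(\pi^L-\pi^{L'})P_L+\pi^{L'}(P_L-P_{L'}).$$

On row vectors of sum zero, $P_L$ contracts the $\ell^1$ norm by the factor $1-1/\kappa$. Hence $\|\pi^L-\pi^{L'}\|_1\le2\kappa^2k/S$, and the bound on the means follows. □

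By (a), the gaps are $12\kappa^2$-Lipschitz in $\lambda$. Let $K(\lambda,u)$ count the states at which at least two actions have gap at most $u$. A policy with gaps at most $u$ differs from a $\lambda$-optimal policy only at these states.

**Lemma 2.**

*(a) $K(\lambda,u)\prec1+Su$ for all $\lambda$ and $u\ge0$.*

*(b) For every $\varepsilon>0$ there is $C$ with $\Pr\{\sup_\lambda K(\lambda,S^{-1-\varepsilon})>C\}\to0$.*

*(c) For every $\varepsilon>0$, $\sup_\lambda\Pr\{K(\lambda,S^{-1-\varepsilon})>0\}\to0$. For each $\lambda$, the $\lambda$-optimal policy is almost surely unique.*

**Proof.** We show that, for fixed $k$ and $0<u\le1$,

$$\mathbb E\binom{K(\lambda,u)}{k}\le\Big(C_k\,\kappa\log(2/u)\sqrt{Su(1+Su)}\Big)^k. \tag{8}$$

Suppose that distinct states $i_1,\dots,i_k$ are counted. At each $i_j$ there is an action $a_j$ of gap at most $u$ and a different action of gap zero. Deleting these $k$ actions $a_j$ leaves $\delta_\lambda$ unchanged.

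Fix one of the at most $(SA)^k$ choices of pairs $(i_j,a_j)$. Let $\delta$ be the optimal fixed point after their deletion, and put

$$h_j=\min_{b\ne a_j}(c_\lambda+\delta)(i_j,b)-\delta(i_j,a_j),$$

where $\delta=Pg$ is evaluated at the deleted pairs too. The $h_j$ do not depend on the deleted rewards, and the event above requires $c_\lambda(i_j,a_j)\in[h_j,h_j+u]$ for all $j$. Since $|r(i,a)-\lambda|$ has density at most one, its conditional probability is at most $\prod_jCu(u+|h_j|)^{-1/2}$.

Let $\delta'$ be the fixed point obtained by also setting all costs at $i_1,\dots,i_k$ to zero. Define $h'_j$ by replacing $\delta$ with $\delta'$ in the formula for $h_j$. Lemma 1(a) gives $|h_j-h_j'|\le z:=8\kappa^2k/S$. Therefore

$$u(u+|h_j|)^{-1/2}\le\sqrt{u(u+z)}\,(u+|h'_j|)^{-1/2}.$$

Given $\delta'$, the $h_j'$ are independent. Each is a minimum of $A-1$ variables of the form $(r-\lambda)^2+d$, with $d$ fixed. Moreover,

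$$\int_0^2(u+|t^2+d|)^{-1/2}\,dt\le C\log(2/u)$$

uniformly in $d$, because $|t^2-s^2|\ge(t-s)^2$ for $s,t\ge0$. This proves (8).

For (a) and (b), apply Markov's inequality with large $k$. Then take a union bound over a grid of centers of mesh $S^{-2}$, and in (a) over dyadic $u\in[1/S,1]$. The Lipschitz bound covers the other centers. For (c), take $k=1$, and let $u\downarrow0$ to obtain uniqueness. □

Lemmas 1(c) and 2(a) imply that every $\lambda$-optimal policy $L$ satisfies

$$|\eta^L-\mu(\lambda')|\prec|\lambda-\lambda'|+S^{-1}. \tag{9}$$

Let $X_i(\lambda)$ be the reward at state $i$ closest to $\lambda$, taking the larger in a tie. Call the corresponding policy $L^\circ_\lambda$ *myopic*. Within an interval of length $S^{-2}$, optimal policies differ at $O_\prec(1)$ states. So do myopic policies, since they switch only at midpoints of two rewards. It therefore suffices to prove the estimates below on a grid of this mesh.

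Let $\Psi_0$ consist of the policies $L$ for which $|\eta^L|$, $\operatorname{sp}\delta^L[r]$ and $\operatorname{sp}\delta^L[r^2]$ are all at most $S^{-1/3}$.

**Lemma 3.**

*(a) We have $\operatorname{sp}\delta_\lambda\prec S^{-1/2}$ and $\operatorname{sp}(\delta_\lambda-\delta_{\lambda'})\prec S^{-1/2}|\lambda-\lambda'|$. In particular, the gaps are $5$-Lipschitz on an overwhelming event.*

*(b) A $\lambda$-optimal policy $L$ differs from $L^\circ_\lambda$ at $O_\prec(S^{1/2})$ states, and $\|\pi^L-\bar\pi\|_\infty\prec S^{-3/2}$.*

*(c) With probability tending to one, $\Psi_0$ contains all but a fraction $\exp(-S^{1/4})$ of the policies.*

**Proof.** For a fixed policy $L$, a difference of two entries of $\delta^L[c]$ equals $qc_L$, where $q=\sum_{t\ge0}(p-p')P_L^t$ for two transition rows $p,p'$. This vector has sum zero, $\|q\|_1\le2\kappa$ and $\|q\|_\infty\le3\kappa^2/S$. If the entries of $c_L$ are independent and identically distributed in an interval of length four, Hoeffding's inequality gives

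$$\Pr\{|qc_L|>y\}\le2\exp\big(-Sy^2/(48\kappa^3)\big).$$

The same bound holds for $\eta^L$. Thus $\Pr\{L\notin\Psi_0\}\le\exp(-S^{1/3-o(1)})$, and Markov's inequality proves (c).

By exchangeability of the rewards at each state, $L^\circ=L^\circ_\lambda$ is uniform on $\Psi$ and independent of $(X_i(\lambda))_i$. Conditioning on $L^\circ$ shows that $\delta^{L^\circ}[c_\lambda]$ and $\delta^{L^\circ}[r]$ have span $O_\prec(S^{-1/2})$. A myopic policy satisfies $0\le\Phi_{L^\circ}\delta-\Phi\delta\le\operatorname{sp}\delta$, so (3) gives $\operatorname{sp}\delta_\lambda\prec S^{-1/2}$.

The gaps of $L^\circ$ are at most $\operatorname{sp}\delta_\lambda$. Lemma 2(a) now gives the first claim of (b), and Lemma 1(c) gives $\operatorname{sp}\delta^L[r]\prec S^{-1/2}$ for every $\lambda$-optimal $L$. On an interval where $L$ is optimal, $\delta_\lambda=\delta^L[r^2]-2\lambda\delta^L[r]$ modulo constants. This proves (a).

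Finally, write $\pi^L-\bar\pi=\bar\pi(P_L-\bar P)+(\pi^L-\bar\pi)P_L$. The entries of $\bar\pi(P_{L^\circ}-\bar P)$ are $O_\prec(S^{-3/2})$ by Hoeffding's inequality. Replacing $L^\circ$ by $L$ preserves this bound. Contraction gives $\|\pi^L-\bar\pi\|_1\prec S^{-1/2}$, and (2) then bounds the entries of the second term by $O_\prec(S^{-3/2})$. □

### 3.2. Drift formula

Define the myopic drift $D_0(\lambda)=\sum_i\bar\pi(i)(X_i(\lambda)-\lambda)$ and its mean $m(\lambda)$. The function $m$ is odd. For $\lambda\ge0$, the deviations of size at most $1-\lambda$ cancel by symmetry, so

$$m(\lambda)=-\int_{1-\lambda}^{1+\lambda}\frac{At}2\Big(\frac{1+\lambda-t}2\Big)^{A-1}dt=-\lambda^A\Big(1-\frac{A-1}{A+1}\lambda\Big). \tag{10}$$

In particular, $|\lambda|^{A-1}\le-m'(\lambda)\le A|\lambda|^{A-1}$. The vanishing slope at zero causes the slow convergence.

Fix $\lambda$ and condition on all distances $t(i,a)=|r(i,a)-\lambda|$. They determine the gaps, the optimal policy and its stationary distribution. The signs of $r(i,a)-\lambda$ remain independent. A sign is fair if $t(i,a)\le1-|\lambda|$, and we then call the action *free*. Otherwise the sign is determined, and we call the action *forced*.

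**Lemma 4.** *For all $\lambda,\lambda'$ and every $\lambda$-optimal $L$,*

$$|\eta^L-\bar\pi r_L|\prec S^{-1}+S^{-1/2}|\lambda|^A, \tag{11}$$

$$|D(\lambda)-D_0(\lambda)|\prec S^{-3/4}+S^{-1/2}|\lambda|^{A-1}, \tag{12}$$

$$|D_0(\lambda)-D_0(\lambda')-m(\lambda)+m(\lambda')|\prec\sqrt{|\lambda-\lambda'|/S}+S^{-1}. \tag{13}$$

**Proof.** For $|\lambda|>1/2$, (11) and (12) follow from Lemma 3(b). By symmetry, fix $0\le\lambda\le1/2$. Then

$$D-D_0=(\pi^L-\bar\pi)(r_L-\lambda\mathbf 1)+\bar\pi(r_L-r_{L^\circ}),$$

and the first term equals $\eta^L-\bar\pi r_L$. Given the distances, both terms are linear in the signs. By Lemma 3(b) and Hoeffding's inequality, the free signs contribute $O_\prec(S^{-1})$ and $O_\prec(S^{-3/4})$, respectively.

Put $e=S^{-1/2+\varepsilon}$, so that $\operatorname{sp}\delta_\lambda\le e$. If $L(i)$ or $L^\circ(i)$ is forced, all distances at $i$ exceed $1-\lambda-2e$. This last condition has probability $(\lambda+2e)^A$. If also $L(i)\ne L^\circ(i)$, two of these distances differ by at most $2e$. The two conditions together have probability $O(e(\lambda+e)^{A-1})$.

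These conditions on the distances are independent across states. By the Chernoff bound, the forced signs contribute

$$O_\prec\big(S^{-3/2}+S^{-1/2}(\lambda+e)^A\big)\quad\text{and}\quad O_\prec\big(S^{-1}+e(\lambda+e)^{A-1}\big)$$

to the two terms. Since $\varepsilon$ is arbitrary, (11) and (12) follow.

For $\lambda<\lambda'$, the increment $X_i(\lambda')-X_i(\lambda)$ lies in $[0,2]$ and has mean at most $\lambda'-\lambda$. Bernstein's inequality gives (13). □

**Lemma 5.** *Fix $|\lambda|\le S^{-1/(4A)}$. Let $\mathcal G$ be generated by the distances and by the signs at a set of at most $S^{1-c}$ states, chosen as a function of the distances. On an overwhelming event determined by the distances, every interval $J$ satisfies*

$$\Pr\{D(\lambda)\in J\mid\mathcal G\}\le C\sqrt N\,(|J|+\kappa/S).$$

**Proof.** Let $L$ be $\lambda$-optimal. Put $\omega_i=\pi^L(i)t(i,L(i))$ if $L(i)$ is free, and $\omega_i=0$ otherwise. Given the distances,

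$$D(\lambda)=b_\lambda+\sum_i\pm\,\omega_i,\qquad \omega_i\le\frac\kappa S,\qquad \sum_i\omega_i^2=\frac{v+o(1)}N, \tag{14}$$

with independent fair signs and a constant $b_\lambda$. To verify the last relation, replace $(L,\pi^L)$ by $(L^\circ,\bar\pi)$. By Lemma 3(b), the sum of squares changes by $O_\prec(S^{-3/2})$. The new sum is within $O_\prec(S^{-3/2})$ of its mean, and this mean is $(v+o(1))/N$ because $\mathbb EX_i(0)^2=v$.

Fixing $S^{1-c}$ signs removes only $o(1/N)$ of the variance. The Berry–Esseen theorem completes the proof. □

Let $\xi=D_0(0)$. By the central limit theorem, $\sqrt N\xi$ converges in law to a centered normal variable of variance $v$. Hence the event

$$\Omega=\{1/\log S\le\sqrt N|\xi|\le\log S\}$$

has probability tending to one. When we study zeros of $D$ or runs of the algorithm, we work on $\Omega$. We also assume $\xi>0$, since the reflection $r\mapsto-r$ handles the other sign. Introduce the scales

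$$\ell=N^{-1/(2A)},\qquad w=\ell^2,\qquad H=\ell^{A+1}=\sqrt{w/N}. \tag{15}$$

By Lemma 4, $D(\lambda)-\xi-m(\lambda)\prec S^{-3/4}+\sqrt{|\lambda|/S}$. Treating $|\lambda|\le S^{-1/(4A)}$ and its complement separately gives, uniformly in $\lambda$,

$$D(\lambda)=\xi+m(\lambda)+o(\xi+|\lambda|^A). \tag{16}$$

Let $\tau$ be the first point of $[-1,1]$ at which $D\le0$. Since $D$ has only upward jumps, $D(\tau)=0$. By (16), $\tau=(1+o(1))\xi^{1/A}=\ell S^{o(1)}$. On $I=[-2\tau,2\tau]$, we have $|D|\prec S^{-1/2}$, and Lemma 4 gives

$$D(\lambda)=m(\lambda)-m(\tau)+O_\prec\big(\sqrt{|\lambda-\tau|/S}+S^{-3/4}\big). \tag{17}$$

Also $|m(\lambda)-m(\tau)|\ge c\tau^{A-1}|\lambda-\tau|$ on $I$. Consequently, for every fixed $\varepsilon>0$,

$$D(\lambda)=(1+o(1))\big(m(\lambda)-m(\tau)\big)\quad\text{if }\lambda\in I,\ |\lambda-\tau|\ge S^\varepsilon w. \tag{18}$$

### 3.3. Number of iterations

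Put $d_k=\lambda_{k+1}-\lambda_k$ and $\rho_k=\operatorname{sp}(\delta^{L_k}[c_{\lambda_k}]-\delta_{\lambda_k})$. By (4), the gaps of $L_{k+1}$ are at most $\rho_k$ at $\lambda_k$, and hence at most $\rho_k+5|d_k|$ at $\lambda_{k+1}$. Lemmas 1 and 2, together with (1), yield

$$|d_k-D(\lambda_k)|\prec\rho_k+S^{-1}, \tag{19}$$

$$\rho_{k+1}\prec(\rho_k+|d_k|)(\rho_k+|d_k|+S^{-1}), \tag{20}$$

$$\eta_\sigma^{L_{k+1}}=F(\lambda_k)-d_k^2+O_\prec\big(\rho_k(\rho_k+S^{-1})\big). \tag{21}$$

These hold simultaneously for all runs and all $k$.

**Lemma 6.** *On $\Omega$, every run with $L_0\in\Psi_0$ satisfies $|\lambda_2|\prec S^{-1/3}$. For all $k\ge2$, it satisfies $\lambda_k\in I$, $\rho_k\prec S^{-1}$ and $d_k=D(\lambda_k)+O_\prec(S^{-1})$.*

**Proof.** We have $|\lambda_0|,\rho_0\prec S^{-1/3}$. Thus (19) and (20) give $|\lambda_1|\prec S^{-1/3}$ and $\rho_1\prec S^{-2/3}$.

Suppose that $\lambda_k\in I$ and $\rho_k\le S^{-3/5}$, as holds for $k=1$. Then $|d_k|\prec S^{-1/2}$, so $\rho_{k+1}\prec S^{-1}$. Also $\lambda_{k+1}=\mu(\lambda_k)+o(\xi)$. By (16), $\mu(2\tau)\le2\tau-\xi$ and $\mu(-2\tau)\ge-2\tau+\xi$. Monotonicity of $\mu$ gives $\lambda_{k+1}\in I$, which closes the induction. □

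**Theorem 1.** *Under Assumptions 1 and 2, fix $\varepsilon>0$. With probability tending to one, every run with $L_0\in\Psi_0$ satisfies*

$$\frac{(1-\varepsilon)\log S}{2A^2|\xi|^{2\alpha}}\le T\le S^{\alpha+\varepsilon}. \tag{22}$$

*The lower bound is of order $N^\alpha\log S$ in probability, so $T=S^{\alpha+o(1)}$.*

*In contrast, fix a center $\lambda$ and use it in place of $\lambda_k$ in (4). With probability tending to one, $L_3$ is then $\lambda$-optimal for every $L_0\in\Psi_0$.*

**Proof.** We may take $\varepsilon$ small and rescale it at the end.

*Lower bound.* Put $\gamma=A\xi^{2\alpha}=o(1)$. Lemma 6 gives $\tau-\lambda_2=(1+o(1))\tau$. While $\tau-\lambda_k\ge S^\varepsilon w$, Lemma 6, (10) and (18) give

$$0<d_k\le(1+o(1))\gamma(\tau-\lambda_k).$$

The algorithm cannot stop during this phase. Therefore

$$T\ge\frac{1-o(1)}\gamma\log\frac{\tau}{S^\varepsilon w}=\Big(\frac1{2A}-\varepsilon-o(1)\Big)\frac{\log S}\gamma.$$

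*Upper bound.* Call a step $k\ge2$ *long* if $|d_k|\ge S^{-1-\varepsilon}$, and *short* otherwise. Group the long steps by $y\le|d_k|<2y$, where $y=2^jS^{-1-\varepsilon}\le S^{-1/3}$. For each $y$, tile $[-S^\varepsilon\ell,S^\varepsilon\ell]\supset I$ by cells of length $\tilde y=\max(y,1/S)$. *Mark* a cell if $|D|\le S^\varepsilon\tilde y$ at its left endpoint.

By Lemma 5, the expected number of marked cells for each $y$ is at most

$$C\,\frac{S^\varepsilon\ell}{\tilde y}\,\sqrt N\,S^\varepsilon\tilde y=CS^{2\varepsilon}N^\alpha.$$

With probability tending to one, there are at most $S^{\alpha+3\varepsilon}$ marked cells in total.

Suppose that a step of group $y$ starts in a given cell. By Lemma 6 and (9), $|D|\prec\tilde y$ throughout that cell, so it is marked. By (7) and (21), the variances reached by all such steps from that cell lie in an interval of length $O_\prec(\tilde y^2)$. By (5), they are separated by at least $y^2$. The cell therefore accounts for $O_\prec(S^{2\varepsilon})$ steps, and there are at most $S^{\alpha+6\varepsilon}$ long steps.

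By Lemma 2(b), with probability tending to one there is a constant $R$, depending only on $A$ and $\varepsilon$, with the following property. At every center, fewer than $R$ policies have all their gaps at most $S^{-1-\varepsilon/2}$.

Suppose that steps $k,\dots,k+R-1$ are short and $k+R<T$. By (20), $\rho_{k+1},\dots,\rho_{k+R}\prec S^{-2}$. Thus the gaps of $L_{k+2},\dots,L_{k+R+1}$ at $\lambda_k$ are at most

$$O_\prec(S^{-2})+5RS^{-1-\varepsilon}\le S^{-1-\varepsilon/2}.$$

These $R$ policies are distinct by (5), a contradiction. Runs of short steps therefore have bounded length, and $T=O(S^{\alpha+6\varepsilon})$.

*Fixed center.* The argument for (20) now gives $\rho_{k+1}\prec\rho_k(\rho_k+S^{-1})$. From $\rho_0\prec S^{-1/3}$ we get $\rho_2\prec S^{-4/3}$. The gaps of $L_3$ are at most $\rho_2$, so Lemma 2(c) applies. □

### 3.4. Failure of global convergence

Within distance of order $w$ from $\tau$, the fluctuations of the drift are as large as its trend. The next lemma describes them and is proved in the Appendix. Let $B$ be a standard Brownian motion, and put

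$$Y^x(s)=\frac{2}{\sqrt{A+1}}B(s)-Ax^{A-1}s,\qquad0\le s\le2.$$

**Lemma 7.** *Fix $Q>1$. For nonrandom $\nu\in[\ell/Q,Q\ell]$, there are continuous processes $Y_S$ such that $\mathbb E\|Y_S\|_\infty^2\le C$ and, on an overwhelming event,*

$$\sup_{0\le s\le2}\Big|\frac{D(\nu+ws)-D(\nu)}H-Y_S(s)\Big|\le S^{-c}.$$

*These bounds are uniform in $\nu$. If $\nu/\ell\to x$, then $Y_S$ converges in law to $Y^x$ in $C[0,2]$.*

**Theorem 2.** *Under Assumptions 1 and 2, fix $\varepsilon>0$. With probability tending to one, every run with $L_0\in\Psi_0$ satisfies*

$$S^{-\chi-\varepsilon}\le\eta_\sigma^{L_T}-\min_{L\in\Psi}\eta_\sigma^L\le S^{-\chi+\varepsilon}.$$

*The upper bound holds for every local optimum. In particular, with probability tending to one, at most a fraction $\exp(-S^{1/4})$ of the initial policies lead to a global optimum.*

**Proof.** A local optimum $L$ has $\eta_\sigma^L=F(\eta^L)$, and $|D(\eta^L)|\prec S^{-1}$ by (9). Hence $|\eta^L-\tau|\prec w$ by (16) and (18). In this range, (17) gives $|D|\prec H$. By (7), the variances of all local optima, including a global one, differ by $O_\prec(wH)=O_\prec(N^{-\chi})$. This proves the upper bound. We prove the lower bound in three steps.

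*Step 1: Brownian paths contain traps.* For $\beta>0$, call a bounded measurable function $f$ on $[0,2]$ a *$\beta$-trap* if there are $s_1,s_2\in[0,2]$ with

$$f(s_1)<-\beta,\qquad \int_0^{s_2}f>\beta+\max_{s\le s_1}\int_0^sf. \tag{23}$$

Let $\mathcal B_\beta$ consist of the functions with $f(0)\ge0$ and $\inf_{[0,1]}f\le0$ that are not $\beta$-traps. This set is closed in the uniform norm, and it decreases as $\beta\downarrow0$.

Let $f=y+Y^x$ with $y>0$, and suppose that its first zero is $\sigma\le1$. Apply the strong Markov property, Girsanov's theorem and Blumenthal's zero–one law. Almost surely, $\int_\sigma^{s_2}f>0$ for some $s_2\in(\sigma,2]$, and $f$ takes negative values arbitrarily soon after $\sigma$. Choosing $s_1$ close to $\sigma$ shows that $f$ is a $\beta$-trap for some $\beta>0$. By dominated convergence,

$$\psi(x,\beta):=\int_{\mathbb R}\Pr\{y+Y^x\in\mathcal B_\beta\}\,dy\longrightarrow0\quad\text{as }\beta\downarrow0. \tag{24}$$

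Here $\psi(x,\beta)\le\mathbb E\|Y^x\|_\infty$.

*Step 2: transfer to the random location $\tau$.* Fix $\nu\in[\ell/Q,Q\ell]$ and put $f_\nu(s)=D(\nu+ws)/H$. Let $\hat L_s$ minimize $c_{\nu+ws}+\delta_\nu$ at every state, and put

$$\hat Y(s)=\big(\bar\pi r_{\hat L_s}-\bar\pi r_{\hat L_0}-ws\big)/H.$$

By Lemma 3(a), the gaps of $\hat L_s$ at $\nu+ws$ are $O_\prec(S^{-1/2}w)$. Lemma 2(a) and (11) then give $\|f_\nu-f_\nu(0)-\hat Y\|_\infty\le S^{-c}$.

The policy $\hat L_s$ changes only at the $O_\prec(Sw)$ states counted by $K(\nu,8w)$. Thus $\hat Y$ is determined by the distances from $\nu$ and the signs at those states. Condition on these data, and add to $D(\nu)$ an independent variable uniform on $[0,\kappa/S]$. By Lemma 5, the sum has conditional density at most $C\sqrt N$. After division by $H$, its density is at most $C\ell$, and it differs from $f_\nu(0)$ by at most $S^{-c}$.

Integrating this density and then replacing $\hat Y$ by $Y_S$, we obtain

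$$\Pr\{f_\nu\in\mathcal B_\beta\}\le C\ell\int_{|y|\le3/H}\Pr\{\operatorname{dist}(y+Y_S,\mathcal B_\beta)\le4S^{-c}\}\,dy+S^{-10}.$$

The integrand is at most $C/(1+y^2)$ by Lemma 7. Hence $\ell^{-1}\Pr\{f_\nu\in\mathcal B_\beta\}$ is uniformly bounded. If $\nu/\ell\to x$, the portmanteau theorem and the reverse Fatou lemma bound its upper limit by $C\psi(x,\beta)$.

Now sum over the multiples $\nu$ of $w$ in $[\ell/Q,Q\ell]$. The values $\nu/\ell$ have spacing $\ell$, so a second use of the reverse Fatou lemma gives

$$\limsup_{S\to\infty}\Pr\{f_\nu\in\mathcal B_\beta\text{ for some such }\nu\}\le C\int_{1/Q}^Q\psi(x,\beta)\,dx. \tag{25}$$

Take $\nu=w\lfloor\tau/w\rfloor$. Then $f_\nu(0)\ge0$, and $f_\nu$ vanishes somewhere in $[0,1]$. Also $\nu/\ell=(1+o(1))(\sqrt N\xi)^{1/A}$. Choose $Q$ large and then $\beta$ small. By (24) and (25), the limiting probability that $f_\nu$ fails to be a $\beta$-trap can be made arbitrarily small.

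*Step 3: a trap stops the algorithm.* Suppose that (23) holds for $f_\nu$, and put $\bar\lambda=\nu+ws_1$. We have $\lambda_2\le\bar\lambda$. If $k\ge2$ and $\lambda_k\le\bar\lambda$, then Lemma 6 gives

$$\lambda_{k+1}\le\mu(\bar\lambda)+O_\prec(S^{-1})\le\bar\lambda-\beta H+O_\prec(S^{-1})<\bar\lambda.$$

So the final mean is at most $\bar\lambda$. The function $F$ decreases on $[-1,\nu]$, because $D>0$ before $\tau$. By (7) and (23),

$$\eta_\sigma^{L_T}\ge\min_{\lambda\le\bar\lambda}F(\lambda)>F(\nu+ws_2)+2\beta wH\ge\min_L\eta_\sigma^L+2\beta N^{-\chi}.$$

For fixed $\beta$, the last term eventually exceeds $S^{-\chi-\varepsilon}$. The final claim follows from Lemma 3(c). □

**Remark 1.** On such an instance, polynomially many restarts from independent uniformly random policies all miss the global optimum, with probability tending to one.

### 3.5. Number of local optima

**Theorem 3.** *Under Assumptions 1 and 2, there is $c_A>0$ such that $\mathbb EM\ge c_AN^\alpha$ for all large $S$. For every $\varepsilon>0$, $\Pr\{M\le S^{\alpha+\varepsilon}\}\to1$.*

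**Proof.** The mean of a local optimum lies in $I$ and satisfies $|D|\prec S^{-1}$. It therefore lies in a marked cell of length $1/S$ from the proof of Theorem 1. Divide each such cell into $\lceil S^{\varepsilon}\rceil$ equal pieces. The local optima with means in one piece have gaps at most $5S^{-1-\varepsilon}$ at its endpoint, so there are fewer than $R$ of them. Rescaling $\varepsilon$ proves the upper bound.

For the lower bound, put $u=S^{-1.1}$. Suppose that $0\le D(\lambda)\le u$ and $K(\lambda,5u)=0$. By Lemma 3(a), the $\lambda$-optimal policy remains optimal at its own mean $\lambda+D(\lambda)$, so it is a local optimum. Each local optimum accounts for a set of such $\lambda$ of length at most $u$. Since $\ell\sqrt N=N^\alpha$, it suffices to prove

$$\Pr\{0\le D(\lambda)\le u,\ K(\lambda,5u)=0\}\ge cu\sqrt N\qquad(0\le\lambda\le\ell). \tag{26}$$

The event $K(\lambda,5u)=0$ depends only on the distances, and its probability tends to one. Condition on the distances and use (14). The description of forced actions in the proof of Lemma 4, with Lemma 3(b) and Bernstein's inequality, gives $|b_\lambda|\le C\ell^A=CN^{-1/2}$.

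Split the signed sum in (14) as $U_1+U_2$, where $U_2$ contains the states with $t(i,L(i))\le S^{-1/5}$. As in Lemma 5, comparison with the myopic policy changes the variance $\sigma_2^2$ of $U_2$ by $O_\prec(S^{-3/2-2/5})$. It follows that $\sigma_2^2$ is of order $S^{-3/5}/N$. The coefficients of $U_2$ are at most $\kappa S^{-6/5}$, so its Berry–Esseen error is at most $S^{-0.4+o(1)}$.

Replace $U_2$ by a centered normal variable of the same variance. Up to negligible tails, this affects the probability of $0\le D(\lambda)\le u$ only when $|b_\lambda+U_1|\le S^{-0.79}$. By the Berry–Esseen theorem for $U_1$, that event has probability at most $S^{-0.29+o(1)}$. The total error is therefore at most $S^{-0.69+o(1)}$.

The resulting conditional probability, as a function of $U_1$, has total variation at most $u/\sigma_2$. Replacing $U_1$ by a normal variable thus costs at most $(u/\sigma_2)S^{-1/2+o(1)}=S^{-0.8+o(1)}$.

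After both replacements, the sum is normal with variance $(v+o(1))/N$ and mean $O(N^{-1/2})$. It lies in $[0,u]$ with probability at least $cu\sqrt N=S^{-0.6+o(1)}$. This dominates both errors and proves (26). □

## 4. Example

Consider a fully random MDP. The transition rows are independent and uniform on the probability simplex. The rewards satisfy Assumption 2 and are independent of the rows.

Write each row as $S$ independent standard exponential variables divided by their sum. With probability tending to one, the following bounds hold simultaneously:

- All these variables are at most $3\log S$.
- All row sums lie in $[S/2,2S]$.
- For every two rows, the coordinatewise minima sum to at least $S/4$.

Then Assumption 1 holds with $\kappa=6\log S$. Our theorems hold for every sequence of kernels satisfying that assumption, so they apply after conditioning on the kernel. The column sums of $\bar P$ are $1+O_\prec(S^{-1/2})$, and the last argument in the proof of Lemma 3 gives $N=(1+o(1))S$.

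With three actions, as in the example of Xia (2016), the lower bound in (22) becomes

$$T\ge\frac{1-o(1)}{18}\Big(\frac{10S}{Z_S^2}\Big)^{1/3}\log S,$$

where $Z_S=\sqrt{10N}\,\xi$ is asymptotically standard normal. Table 1 lists the exponents for several values of $A$.

**Table 1.** Typical behavior of Algorithm 1, up to factors $S^{o(1)}$.

| Actions $A$ | Iterations | Excess variance |
|---|---|---|
| 2 | $S^{1/4}$ | $S^{-5/4}$ |
| 3 | $S^{1/3}$ | $S^{-1}$ |
| 5 | $S^{2/5}$ | $S^{-4/5}$ |
| 10 | $S^{9/20}$ | $S^{-13/20}$ |

## 5. Discussion and conclusion

For uniform random rewards on dense, rapidly mixing kernels, a pseudo variance problem is solved in three improvements. Variance policy iteration nevertheless needs polynomially many iterations, because its center moves slowly. It then stops before reaching the global optimum. The exponents depend only on the number of actions, and they persist even when all transition probabilities equal $1/S$.

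These results are asymptotic and concern exact termination and exact optimality. By Theorem 2, every local optimum is close to optimal in value in this model. The two bounds on $T$ agree only up to a factor $S^{o(1)}$, and the lower bound on $M$ is proved only in expectation.

The flatness of the mean drift (10) comes from the uniform reward law. It matters for the pure variance criterion, where the zero of the drift falls at the flat point. Adding a mean term to the objective moves the zero away from that point. Other reward laws, mean–variance objectives and sparse kernels are not covered here and remain topics for further study.

## Appendix. Proof of Lemma 7

Let $J=[\nu,\nu+2w]$. We approximate $\mu(\lambda)-\mu(\nu)$ on $J$, within $S^{-c}H$, by a sum $W(\lambda)$ of independent processes. Each summand has increments at most $2\kappa/S$. Uniformly for $\lambda<\lambda'$ in $J$, we will have

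$$\begin{aligned}\mathbb E[W(\lambda')-W(\lambda)]&=\big(1-(A+o(1))\nu^{A-1}\big)(\lambda'-\lambda),\\ \operatorname{Var}[W(\lambda')-W(\lambda)]&=\Big(\frac4{A+1}+o(1)\Big)\frac{\lambda'-\lambda}N.\end{aligned} \tag{A.1}$$

For $A=2$, independence and (A.1) hold conditionally, on an overwhelming event of the conditioning data. Off that event we set $Y_S=0$.

This suffices. Let $Y_S$ interpolate $(W(\nu+ws)-ws)/H$ linearly on a grid whose mesh in $\lambda$ is of order $S^{-0.9}$. By (9), interpolation changes $D$ by $O_\prec(S^{-0.9})$, so the approximation bound holds. The Lindeberg theorem and (A.1) give the finite-dimensional limits, with covariances obtained by polarization.

The fourth central moment of an increment of $W$ with variance $V$ is at most $3V^2+(2\kappa/S)^2V$. Between grid points this is $O(V^2)$. Hence $\mathbb E|Y_S(s)-Y_S(s')|^4\le C|s-s'|^2$, and Kolmogorov's criterion gives tightness and the moment bound.

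**The case $A\ge3$.** Take $W(\lambda)=\sum_i\bar\pi(i)(X_i(\lambda)-X_i(\nu))$. By (12), the error is $O_\prec(S^{-3/4})$, whereas $H\ge S^{-2/3}$. The mean in (A.1) follows from (10).

The process $X_i$ jumps by $2t$ at $\lambda$ when $\lambda-t$ and $\lambda+t$ are consecutive rewards. These jumps have intensity

$$\tfrac12A(A-1)(1-t)^{A-2}\,dt\,d\lambda,\qquad0<t<1-|\lambda|.$$

The expected sum of squared jumps in $(\lambda,\lambda']$ is therefore $(4/(A+1)+o(1))(\lambda'-\lambda)$. If there are two or more jumps, their total is at most $2(\lambda'-\lambda)$. So the cross terms, like the squared mean, contribute $O((\lambda'-\lambda)^2)$. This proves (A.1).

**The case $A=2$.** Here $H=N^{-3/4}$, and (12) is too coarse. Write the rewards at state $i$ as $z_i\pm t_i$ with $t_i>0$. The pair $(z_i,t_i)$ has density one on $\{|z|+t\le1\}$. Let $\Delta_i(\lambda)$ be the entry of $\delta_\lambda$ for the upper reward minus the entry for the lower reward. The upper reward is optimal exactly when $\lambda\ge z_i+\Delta_i(\lambda)/(4t_i)$.

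Put $h=S^{-1/5}$, and call $i$ *active* if $|z_i|\le h$. Let $\mathcal H$ be generated by the order of the two rewards at each state, all $t_i$, the active set and the inactive $z_i$. Given $\mathcal H$, the active $z_i$ are independent and uniform on $[-h_i,h_i]$, where $h_i=\min(h,1-t_i)$.

There are $O_\prec(Sh)$ active states. By Lemma 1(a), changing one active $z_j$ changes each $\Delta_i(\nu)$ by $O(\kappa^2h/S)$. Put $\bar\Delta_i=\mathbb E[\Delta_i(\nu)\mid\mathcal H]$. McDiarmid's inequality and Lemma 3(a) give, for $\lambda\in J$,

$$|\Delta_i(\lambda)-\bar\Delta_i|\prec h^{3/2}S^{-1/2}=S^{-0.8},\qquad|\bar\Delta_i|\prec S^{-1/2}.$$

The thresholds $\theta_i=z_i+\bar\Delta_i/(4t_i)$ are conditionally independent. The policy that takes the upper reward when $\lambda\ge\theta_i$ has gaps $O_\prec(S^{-0.8})$. By Lemma 2(a) and (11),

$$\mu(\lambda)-\mu(\nu)=\sum_i2\bar\pi(i)t_i\mathbf 1\{\nu<\theta_i\le\lambda\}+O_\prec(S^{-0.8}). \tag{A.2}$$

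If $\theta_i\in J$, then $t_i|z_i-\nu|\le S^{-1/2+\varepsilon}$. Moreover,

$$\mathbb E\big[t_i\mathbf 1\{t_i\le S^{-0.28},\ t_i|z_i-\nu|\le S^{-1/2+\varepsilon}\}\big]\le2S^{-0.78+\varepsilon}.$$

By Bernstein's inequality, the states with $t_i\le S^{-0.28}$ contribute $O_\prec(S^{-0.78})$ to (A.2). For the other states, $|\theta_i-z_i|\prec S^{-0.22}$, so only active ones contribute. Let $W$ be the sum in (A.2) restricted to active states with $t_i>S^{-0.28}$. Its error is $O_\prec(S^{-0.78})$, as required.

For these states, the conditional density of $\theta_i$ on $J$ equals $1/(2h_i)$ if $t_i\le1-\nu-S^{-0.49}$. It is zero if $t_i\ge1-\nu+S^{-0.49}$, and at most $1/(2h_i)$ in between. The conditional mean increment of $W$ per unit length therefore lies between the two sums

$$\sum_i\bar\pi(i)\frac{t_i}{h_i}\mathbf 1\{|z_i|\le h,\ S^{-0.28}<t_i\le1-\nu\pm S^{-0.49}\}.$$

Their terms are independent and at most $S^{-3/4+o(1)}$, since $h_i\ge\nu/2$ in every nonzero term. Both sums have expectation $(1-\nu)^2+O(S^{-0.49})$. By Bernstein's inequality, their fluctuations are $O_\prec(S^{-3/8})=o(\nu)$. This gives the mean in (A.1).

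Each threshold lies in $J$ with conditional probability $O(w/\nu)=o(1)$. Up to a factor $1+o(1)$, the conditional variance per unit length is thus bounded by the same two sums with weights $2\bar\pi(i)^2t_i^2/h_i$. These concentrate around $(1+o(1))N^{-1}\int_0^14t^2\,dt=(4/3+o(1))/N$. This proves (A.1) and the lemma. □

## References

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, *35*, 855–881.

Christ, M., & Yannakakis, M. (2023). The smoothed complexity of policy iteration for Markov decision processes. In *Proceedings of STOC 2023*. arXiv:2212.00083.

Erdős, L., Knowles, A., & Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, *14*, 1837–1926.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. In *Proceedings of ICALP 2010*. arXiv:1003.3418.

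Filar, J. A., Kallenberg, L. C. M., & Lee, H.-M. (1989). Variance-penalized Markov decision processes. *Mathematics of Operations Research*, *14*, 147–161.

Mannor, S., & Tsitsiklis, J. N. (2013). Algorithmic aspects of mean–variance optimization in Markov decision processes. *European Journal of Operational Research*, *231*, 645–653.

Puterman, M. L., & Brumelle, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, *4*, 60–69.

Rosinberg, M. L., Tarjus, G., & Pérez-Reche, F. J. (2008). Stable, metastable and unstable states in the mean-field RFIM at T = 0. arXiv:0807.3019.

Sobel, M. J. (1994). Mean–variance tradeoffs in an undiscounted MDP. *Operations Research*, *42*, 175–183.

Xia, L. (2016). Optimization of Markov decision processes under the variance criterion. *Automatica*, *73*, 269–278.

Xia, L. (2020). Risk-sensitive Markov decision processes with combined metrics of mean and variance. *Production and Operations Management*, *29*. arXiv:2008.03707.

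Xia, L., & Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Zhong, H., & Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
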